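# A Priori Tours Beyond the Reoptimization Barrier: A (5/2 + ε)-Approximation for the Metric Probabilistic Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers lie in a metric space, and each is present on a given day with a known probability, independently of the others. One tour is fixed in advance, and absent customers are skipped. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm whose tour has expected length at most $5/2+\varepsilon$ times that of the best a priori tour. The best published ratio is about 3.1. We also construct instances in which the best a priori tour costs more than 2.56 times as much as daily reoptimization. Our guarantee is therefore out of reach for any analysis that compares with reoptimization.

---

Jaillet (1988) introduced the Probabilistic Traveling Salesman Problem (PTSP) and showed that a shortest tour can be a poor a priori tour. He concluded that the problem needs solution methods of its own. Bertsimas, Jaillet and Odoni (1990) studied the companion question of what a fixed tour loses against daily reoptimization. The worst-case ratio between the two is now called the *adaptivity gap*.

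For metric distances and independent customers, constant-factor algorithms were found by Shmoys and Talwar (2008) and by Garg et al. (2008). The analysis of Shmoys and Talwar also bounds the adaptivity gap by 3. Blauth et al. (2023) lowered the approximation ratio to less than 3.1.

These algorithms build a *master route* through a subset of the customers and serve the others by round trips from it. Blauth et al. found two limits of this approach. Sampling the subset cannot give a ratio below 2.655, even with an exact TSP solver. Moreover, the best master route solution, with every round trip counted, can cost more than 2.541 times the optimum. Christalla, Puhlmann and Traub (2025) approximate the asymmetric problem below its adaptivity gap in quasi-polynomial time. They note that this has not been achieved for symmetric distances.

We prove two results for the symmetric case. The adaptivity gap exceeds 2.56 (Theorem 1), and yet the optimal a priori tour can be approximated within $5/2+\varepsilon$ (Theorem 3). The algorithm samples long stretches of an a priori tour from a linear program. A customer that is concentrated in a stretch can be priced accurately, but the sample may miss it. A customer that is spread over many stretches may cost twice its price, but it can be covered reliably. We arrange that these two losses are not multiplied.

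Several tools are borrowed:

- lifted linear programs (Sherali and Adams 1990) and rounding by conditioning (Barak, Raghavendra and Steurer 2011; Raghavendra and Tan 2012);
- sampled hubs (Shmoys and Talwar 2008) and the splitting of customers into unlikely copies (Blauth et al. 2023);
- sampling from a relaxation and reconnecting what is missed (for example, Armbruster, Mnich and Nägele 2024);
- parity correction (Christofides 1976), shifting (Hochbaum and Maass 1985), and random partitions (Calinescu, Karloff and Rabani 2004; Fakcharoenphol, Rao and Talwar 2004).

Section 1 fixes the notation. Section 2 gives the lower bound. Section 3 solves a version of the problem with a single distance scale, and Section 4 reduces the general problem to it. Section 5 lists what remains open.

## 1. Notation and Assumptions

The distance $d$ on the finite set $V$ is symmetric and satisfies the triangle inequality. Node $v$ is present with probability $p_v$, independently of the others. It is *black* if $p_v=1$ and *white* otherwise. OPT is the least expected length of an a priori tour. REOPT is the expected length of a shortest tour through the nodes present. In running times, we treat real arithmetic and sampling from elementary distributions as exact.

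Give each white node the *mass* $w(v)=-\ln(1-p_v)$. It is then present exactly when a Poisson variable of mean $w(v)$ is positive. Nodes of zero mass can be ignored.

A *route* has two ends $a,b\in V$ and an interval of positions $[0,\ell]$. Each position $s$ carries a distribution $\mu_s$ on $V$, piecewise constant in $s$. On a given day, draw a unit-rate Poisson process on the interval and locate the point at $s$ according to $\mu_s$. The *cost* of the route is the expected length of the walk from $a$ through these points to $b$. The route *carries* the mass $\int\mu_s\,ds$. A *spoke* is a route from $a$ to $a$ that carries mass $m$ of a single node $v$. It costs at most $2m\,d(a,v)$.

We use three facts repeatedly.

- **(F1)** Cost does not increase if we delete mass, or join two routes at a common end and skip that end.
- **(F2)** Inserting points into a walk adds at most twice the sum of the distances from each new point to the old point preceding it. The same holds with "following."
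- **(F3)** The expected sum of a quantity over the points of a Poisson process is the integral of its expectation with one point added, the other points remaining Poisson (the Mecke formula).

For (F3) and the Poincaré inequality for Poisson processes, see Last and Penrose (2017).

A tour defines routes between consecutive black nodes, with the same total cost. The converse also holds.

**Lemma 1.** *Suppose that some routes carry at least the mass $w$ and form a connected Eulerian multigraph containing every black node. Then we can draw an a priori tour whose expected length is at most their total cost.*

**Proof.** Concatenate the routes along an Euler circuit and delete surplus mass. Put each black node at one of its occurrences as an end. Put each white node $v$ at an independent random position, distributed as the first Poisson point of $v$ given that there is one. The day's tour can then be coupled to be a subsequence of the day's walk. ∎

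## 2. How Much an A Priori Tour Can Lose

**Theorem 1.** *There are metric instances, with one black node and a common probability for all white nodes, in which* $\mathrm{OPT}>2.56\,\mathrm{REOPT}$.

**Proof.** Choose $\delta$ small, then $D,J,K,R$ large in this order, and let $n\to\infty$. Take a random $D$-regular graph on $n$ vertices, and let $d$ be its graph distance truncated at $R$. One vertex is black, and the others have probability $p=5/D$. With high probability the graph has two properties.

(a) For every fixed $r$, the ball of radius $r$ is a tree around all but $o(n)$ vertices.

(b) Every set of $\sigma pn$ vertices has at most $(1-e^{-5\sigma}+\delta^3)n$ neighbors.

Property (a) is standard, and (b) is trivial for $\sigma>1/\delta$. For smaller $\sigma$, expose the partners of the $5\sigma n$ half-edges of the set in the pairing model. The expected fraction of neighbors tends to $1-e^{-5\sigma}$ as $D$ grows. By Azuma's inequality, (b) fails for this set with probability $e^{-c_\delta n}$. There are only $e^{O_\delta(p\ln(1/p))n}$ such sets, so (b) follows.

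*Reoptimization.* By (a), the graph induced by the present nodes converges locally to the Galton–Watson tree with degree law $\mathrm{Bin}(D,p)$. We use the formula of Salez (2013) for $b$-matchings in such sequences, with $b=2$. It says that the largest subgraph of maximum degree 2 has asymptotically

$$\tfrac12\min_{0\le t\le1}\Big\{2P\big(\mathrm{Bin}(D,pt)\ge3\big)+E\min\big(2,\mathrm{Bin}(D,pf(t))\big)\Big\}$$

edges per vertex, where $f(t)=P(\mathrm{Bin}(D-1,pt)\le1)$. As $D\to\infty$ this tends to $0.9757\ldots$. By (a), the subgraph has $o(n)$ cycles. The present nodes are therefore covered by at most $0.025pn$ disjoint paths with unit edges.

Join these paths greedily at their ends. While $\delta pn$ paths remain, two of them have ends at distance at most 2. Otherwise $\delta pn$ vertices would have disjoint neighborhoods, contrary to (b). Similarly, by (a), two paths have ends within distance $2r$ while more than $n/(D-1)^r+o(n)$ remain. Using $r=2,\dots,R$ gives

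$$\mathrm{REOPT}\le(1.025+O(\delta))pn.$$

*A priori tours.* Cut any tour into windows of $K$ consecutive white nodes, and count only travel within windows. A window containing two nodes at distance $R$ costs at least $p^2R\ge4pK$. By (a), all but $o(n)$ of the other windows span an isometric subtree of the graph. Root this tree so that no branch holds more than $K/2$ nodes of the window.

Put $\varphi(m)=\min\{1,2(1-e^{-m})\}$. Let $n_y$ count the window nodes among a vertex $y$ and its children. If the subtree of $y$ holds at least $J$ window nodes, the edge above $y$ is crossed with probability at least $1-\delta$. Otherwise its expected number of crossings is at least

$$2(1-e^{-pn_y})-2P(\text{the first or last present node is in the subtree}).$$

Any node lies in the subtrees of at most $2J$ vertices of this second kind with $n_y>0$. Hence the window costs at least $(1-\delta)\sum_y\varphi(pn_y)-8J-1$.

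Let $m_y$ be $p$ times the number of window nodes that are children of $y$. If $y$ is itself a window node and $m_y\le\delta$, then $\varphi(pn_y)\ge\varphi(m_y)+(2-O(\delta))p$. At most $pK/\delta$ vertices have $m_y>\delta$. So the window costs at least

$$(1-O(\delta))\Big(2pK+\sum_y\varphi(m_y)\Big).$$

Let $M_y$ be the sum of $m_y$ over all windows. Let $u$ be $p$ times the number of nodes that received no parent. Since $\varphi$ is subadditive, the tour costs at least $(1-O(\delta))\big(2pn+2u+\sum_y\varphi(M_y)\big)$.

Fix $0<t\le\ln2$, and suppose that $\sigma pn$ vertices have $M_y>t$. By (b), and then by minimizing over $\sigma$,

$$\frac{u+\sum_y\min(M_y,t)}{pn}+\delta^3\ \ge\ \sigma t+e^{-5\sigma}\ \ge\ \frac t5\Big(1+\ln\frac5t\Big)=\frac15\int_0^5\frac{\min(m,t)}m\,dm.$$

The concave function $\varphi$ is a mixture of the functions $\min(\cdot,t)$, $t\le\ln2$, with total weight $\varphi'(0)=2$. Therefore

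$$\frac{\mathrm{OPT}}{pn}\ \ge\ 2+\frac15\int_0^5\frac{\varphi(m)}m\,dm-O(\delta)=2.6309\ldots-O(\delta).$$

Since $2.6309/1.025>2.56$, the theorem follows. ∎

## 3. The Problem at a Single Scale

A *local instance* has a metric $d\le1$, a mass $w$, and $q\ge1$ disjoint nonempty *classes* of nodes. The nodes in the classes are *ports*. A solution is a family of routes between ports that carries $w$. When each class is contracted to a vertex, the routes must form a connected Eulerian multigraph on all $q$ classes. Let $\mathrm{OPT}_{\rm loc}$ be the least cost of a solution, and put $N=q-1+w(V)$.

**Theorem 2.** *Fix $\eta>0$ and $W$. In randomized polynomial time we can find a solution of expected cost at most $\frac52\mathrm{OPT}_{\rm loc}+\eta N$. If $N\le W$, the expected cost is at most $\mathrm{OPT}_{\rm loc}+\eta N$.*

The proof takes the rest of this section. Consider a route from $a$ to $b$ with masses $m_v$ and total mass $m$. The days with at most one point show that it costs at least

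$$e^{-m}\Big(d(a,b)+2\sum_v m_v\,d(v,\text{ports})\Big).\tag{1}$$

If $N$ is small compared with $\eta$, then $q=1$, and by (1) spokes from the nearest ports suffice. Otherwise $q+w(V)=O_\eta(N)$.

We choose constants $L,\beta,t_\infty,\delta,k,M,h,T$ in this order, with $\beta,\delta$ small and the others large. A quantity is *negligible* if these choices make its expectation smaller than any prescribed multiple of $N$. We may increase $W$. So either $N\le W$, which we call the *bounded case*, or $N$ is large compared with all the constants.

### 3.1. Cutting a Solution into Lines

For each class add a *token*, a new customer of mass $L$ located at one of its ports. Tokens will enforce connectivity.

A *leg* is either a route or a *star*. A star at class $Q$ is an interval of positions whose mass is served by spokes from $Q$. A *line* is a sequence of at most $k$ legs in which consecutive legs meet at a common class. Its positions form at most $k$ *slots* of length $\delta$, and $\mu_s$ is constant on each slot. Its mass $m_C$ must satisfy $m_C\le w$. The *frame* of a line is all of its data except the slot distributions. There are polynomially many frames.

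Each frame defines a distance $\hat d$. For a route, take a copy of $(V,d)$. For a star at $Q$, take a center at distance $d(v,Q)$ from each $v$, and charge $d(u,Q)+d(v,Q)$ between points at $u$ and $v$, even if $u=v$. Glue consecutive legs at their ends or centers. The resulting $\hat d$ satisfies the triangle inequality and is at most $2k$.

Place all positions $s<0$ at the start of the line and all positions $s>\ell$ at its end. The expected length of the walk along $C$ is then

$$c(C)=\iint_{s<t}e^{-(t-s)}\,\hat d(\mu_s,\mu_t)\,ds\,dt,\tag{2}$$

where $\hat d$ is extended bilinearly to measures. This is the Poisson form of Jaillet's formula for the expected length.

**Lemma 2.** *There is a family of $1+O((w(V)+qL)/(\delta k))$ lines whose total cost exceeds $\mathrm{OPT}_{\rm loc}$ by a negligible amount. Together they carry at most $w$, and they miss only $O(\sqrt\delta\,(w(V)+qL))$ of it.*

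**Proof.** Start from an optimal solution without surplus mass. Empty each route of mass at most $\sqrt\delta$, and serve its mass by spokes from the nearest ports. By (1), this loses a factor of at most $e^{\sqrt\delta}$, which is negligible because $\mathrm{OPT}_{\rm loc}\le2N$.

Among the empty routes keep a spanning forest on the classes, and delete cycles from the rest. This preserves connectivity and parity, and at most $w(V)/\sqrt\delta+2q$ routes remain in all. List them along an Euler circuit. Insert one star for each class, holding its spokes and its token.

Round the mass of each leg down to a multiple of $\delta$, and mix the mass within each slot. Mixing matters only when a slot receives two or more points, so it costs $O(\delta)$ per unit of mass. Finally, cut the sequence into lines, at cost $O(1)$ per cut. ∎

In the bounded case we take $k$ large enough that no cut is needed.

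### 3.2. A Linear Program for Lines

Call $v$ *dense* in $C$ if $m_C(v)>w(v)/M$, and *spread* in $C$ otherwise. Write $c(C)=c^{\rm D}(C)+c^{\rm S}(C)$, where $c^{\rm D}$ collects the pairs in (2) that have at least one dense point.

**Lemma 3.** *In polynomial time we can find lines $C$ with weights $x_C\ge0$ that satisfy, in the weighted sense, the bounds on number and mass in Lemma 2. Up to a negligible term they satisfy*

$$\sum_Cx_C\Big(\tfrac52c^{\rm D}(C)+\tfrac54c^{\rm S}(C)\Big)\le\tfrac52\,\mathrm{OPT}_{\rm loc}.\tag{3}$$

**Proof.** A *column* $X$ for a frame gives one location $X_j$ for each slot $j$. For each frame, the linear program chooses a nonnegative measure on sequences of columns $X^1,\dots,X^T$, invariant under permutations of the columns. It requires, for every $v$ and every history,

$$\delta\sum_jP(X^T_j=v\mid X^1,\dots,X^{T-1})\le w(v).\tag{4}$$

This constraint is linear once the denominator is cleared. The program also imposes the bounds of Lemma 2 on total weight and mass. Its objective is (2), with the two locations of each pair read from two different columns. Independent columns drawn from the lines of Lemma 2 are feasible. So the optimal value exceeds $\mathrm{OPT}_{\rm loc}$ only negligibly.

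Fix a frame and normalize its measure. Let $\mu^t_j$ be the law of $X^T_j$ given the first $t$ columns. By (4) these laws define a line, whose mass we call $m^t$. They form a martingale, and

$$E\sum_{j,v}\mu^t_j(v)^2/w(v)\le k/\delta.$$

Martingale increments are orthogonal. Hence, for $T$ large, there is a $t\le T-2h$ for which $E\sum_v\Gamma(v)^2/w(v)$ is as small as we wish, where $\Gamma(v)=\delta\sum_j|\mu_j^{t+h}(v)-\mu_j^t(v)|$.

Output the lines $\mu^{t+h}$, weighted by the measures of their histories. This preserves total weight and mass. To bound the cost, put $A=\{v:m^t(v)\ge w(v)/(2M)\}$. Then $w(A)\le2M\delta k$, so $E\sum_{v\in A}\Gamma(v)$ is small by Cauchy–Schwarz. A node outside $A$ that is dense in the output has $m^{t+h}(v)\le4M\Gamma(v)^2/w(v)$. Such nodes therefore have small total mass.

*Pairs with a point in $A$.* Let $g(v,v')$ be bounded and determined by the first $t$ columns. The program and the output assign to such pairs the values

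$$E\sum_{v\in A}\mu^{t+1}_j(v)\,g(v,X^{t+1}_{j'})\qquad\text{and}\qquad E\sum_{v\in A}\mu^{t+h}_j(v)\,g(v,\mu^{t+h}_{j'}).$$

In both, replacing the first factor by $\mu^t_j(v)$ causes a small error. Both then equal $E\sum_{v\in A}\mu^t_j(v)g(v,\mu^t_{j'})$. So these pairs keep their cost. Pairs involving an end of the line are linear in the slot laws and keep their cost exactly.

*Pairs outside $A$.* Cut $[0,\ell]$ into cells at the points of a unit-rate Poisson process. Two positions $s,s'$ share a cell with probability $e^{-|s-s'|}$. It therefore suffices to compare costs within one cell.

Suppose the cell meets slot $j$ in length $a_j$. Define the following measures on pairs (slot, location), restricted to locations outside $A$:

$$\nu=\sum_ja_j\mu^{t+h}_j,\qquad\hat\nu=\frac1h\sum_{r=t+1}^{t+h}\sum_ja_j\mathbf 1_{(j,X^r_j)}.$$

Let their total masses be $m$ and $\hat m$. The triangle inequality gives $\hat m\,\hat d(\nu,\nu)\le2m\,\hat d(\nu,\hat\nu)$. Hence

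$$\hat d(\nu,\nu)\le2\hat d(\nu,\hat\nu)+2km\,|m-\hat m|.$$

The expectation of $\hat d(\nu,\hat\nu)$ is exactly the program's value for these pairs. Also, $m$ is the conditional mean of the analog of $\hat m$ on the next $h$ columns. By exchangeability, $E|m-\hat m|=O_k(h^{-1/2})$. So the cost of these pairs at most doubles, up to a small error. Since $2\cdot\frac54=\frac52$, (3) follows. ∎

This argument also settles the bounded case. Try each frame that starts and ends in the same class and meets every class. Solve the program with weight 1 on that frame. Since $w(V)$ is bounded, we may take $A=V$, and no cost is doubled. Serve the missing mass by spokes.

### 3.3. Rounding

It remains to build a solution whose expected cost is at most the left side of (3), up to a negligible term. Put

$$\lambda=\tfrac54,\qquad\kappa(t)=\min\{1,e^{-(t-\lambda-3)/2}\}.$$

**Arrivals.** Represent the mass of $v$ by a circle of length $w(v)$, whose elements we call *particles*. Copies of each line $C$ arrive at Poisson rate $x_C$ during $(0,t_\infty]$. For each $v$ that is dense in $C$, the arrival *contains* a uniformly rotated arc of length $m_C(v)$. The arc is divided among the slots according to their masses of $v$ and is mixed within each slot.

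Arrivals containing a given particle of $v$ occur at a rate $z=z(v)\le1$. An arrival is *early* if its time is at most $\lambda$, and *late* otherwise. Let $\tau(u)$ be the time of the first late arrival containing particle $u$, or $\infty$ if there is none.

**Hubs.** Besides its *own mass*, of density 1, give particle $u$ a *hub mass* of density $\kappa(\tau(u))/2$. The algorithm draws the Poisson points of the hub mass. These points are the *hubs*, and each has an independent mark, uniform in $[0,\kappa(\tau(u))]$. The algorithm also draws the points of the tokens' own mass. Hubs and token points are *fixed points*, to be visited every day.

**Allocation.** Let $t_z\in[\lambda,\infty]$ be the least value for which

$$z\int_{t_z}^\infty e^{-zt}\big(1+\kappa(t)/2\big)\,dt\le\lambda(1-z).\tag{5}$$

The Appendix shows that $t_z>\lambda+3$ only if $z\ge0.98$. Particle $u$ is handled as follows.

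1. If two or more early arrivals contain $u$, the first carries its own mass and the second its hub mass.
2. If exactly one early arrival contains $u$, it carries both.
3. If none does and $\tau(u)\le\min(t_z,t_\infty)$, the arrival at time $\tau(u)$ *captures* $u$ and carries both.
4. Otherwise both masses are *pooled* if $t_z\le t_\infty$, and *discarded* if not.

Discarded own mass is served by spokes, and discarded hubs are declared *roots*. This costs $O(1)$ per unit of mass. A particle is discarded in case 4 with probability at most $e^{-0.98t_\infty}$.

**The pool.** Let $\xi_v\le\frac32w(v)$ be the pooled mass of $v$. By (5), $E\xi_v\le\lambda(1-z)w(v)$; for $z=0$ this is immediate. If $E\xi_v<\beta w(v)$, discard the pooled mass of $v$. Otherwise multiply the spread mass of $v$ in every early arrival by $\xi_v/E\xi_v$. Put the pooled mass into this room, and discard what does not fit.

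Let $Y_v$ be the total spread mass of $v$ in the early arrivals before multiplication. The overflow is at most $\frac3{2\beta}\big(\lambda(1-z)w(v)-Y_v\big)^+$. The mean of $Y_v$ is $\lambda(1-z)w(v)$, less $\lambda$ times the mass of $v$ missed in Lemma 3. Its variance is at most $\lambda w(v)^2/M$. All discarded mass is thus negligible.

**Stops.** Draw a Poisson sample $Z$ of intensity $\zeta w$, where $\zeta=M^{-1/2}$. Its points, and both ends of every arrival, are also roots. In each slot of a late arrival, replace the spread measure $\nu$ by $\sum_{x\in Z}\frac{\nu(x)}{\zeta w(x)}\mathbf 1_x$.

A late arrival at time $t$ has two kinds of *stops*:

- the hubs of mark at most $\kappa(t)$ on particles that it contains but does not capture, each at a uniform position in its slot;
- fresh Poisson points of rate $1/2$ on its spread mass and outside its interval, all of which are located at roots.

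Split the interval between consecutive stops into two halves of equal stop intensity. Serve the captured mass in each half by a closed walk that leaves the adjacent stop, visits the points in order, and returns. Each early arrival is walked once from start to end.

**Lemma 4.** *These walks yield a solution whose expected cost exceeds their expected $\hat d$-length by a negligible amount.*

**Proof.** An early arrival gives one route for each of its route legs, split at the fixed points. In a star, mass is served by spokes, and each fixed point is joined to its nearest port in the class by a doubled edge.

Now consider a closed walk from a stop. Up to the farthest leg that contains one of its fixed points, it crosses every junction twice on every day, and we translate it in the same way. Beyond that leg, we serve each route leg by a closed route from its nearer end, and each star by spokes. A walk with no fixed point is treated in this second way throughout, with the stop as the nearer end of its own leg. The resulting length never exceeds the $\hat d$-length.

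Contract the classes. The only odd vertices are ends of early arrivals. A stop is a root, or a hub carried by an arrival of smaller time. By induction on time, every fixed point is connected to a root.

The number of roots is negligible. So is the number of classes with no token point on a walk, whose expectation is at most $qe^{-L}$ plus the expected discarded mass. Since $d\le1$, connectivity and parity can be repaired at negligible cost. Finally, follow an Euler circuit and suppress the ends that are not ports, using (F1). ∎

We next check that the two changes of spread measures are harmless. Let $\nu'$ replace the spread measure $\nu$ of a slot, so that $\nu(v)\le w(v)/M$. Fix a function $|g|\le1$. Then $\int g\,d\nu'$ has mean $\int g\,d\nu$.

For a late arrival its variance is at most $\delta/(\zeta M)$. For an early arrival, adding one other arrival changes each $\xi_v$ by at most $3/2$ times the mass of $v$ that the new arrival contains. It therefore changes $\int g\,d\nu'$ by $O(1/M)$, and this change integrates to $O(1)$ over all possible arrivals. By the Poincaré inequality, the variance is $O(1/M)$. The arrival that holds the slot does not itself affect $\xi_v$ for its spread nodes.

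Each expected length below is a sum, over pairs of slots, of integrals of $\hat d$ against two measures. The weights depend continuously on the slot masses. One of the two measures is always at most a constant times its original. So as $M\to\infty$, the replacements change each such length by $o(1)$ per arrival. We omit this negligible error.

**Lemma 5.** *The expected $\hat d$-length of all the walks is at most the left side of (3).*

**Proof.** By (F3), we may consider one added arrival of $C$ at time $t$ and integrate over $t$. Put

$$\pi(z)=\int_\lambda^\infty ze^{-z(t-\lambda)}\kappa(t)\,dt=1-\frac{e^{-3z}}{1+2z}.$$

*Early arrivals.* Leave out the hubs of case 2, and fill the slots with dummy mass. The walk then costs $c(C)$. Over all early times, each pair in (2) is paid $\lambda$ times.

A contained particle falls in case 2 with probability $e^{-\lambda z}$. Independently of this, its mean hub density is at most $\pi(z)/2$. Insert these hubs by (F2), averaging over the two directions. Each pair in (2) is paid a further $\lambda e^{-\lambda z}\pi(z)/2$ times for each of its dense points.

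*Late arrivals.* Call the points of the captured own mass and hub mass *items*. Direct each item toward the stop of its half. By (F2), the closed walks have length at most twice the sum of the distances from each item to the next own point or stop in its direction.

Write $\kappa=\kappa(t)$. For the analysis only, add Poisson *pads* of density $1-\kappa$ on the contained particles that are not captured. Bound each distance by the path through the pads.

Consider an interval of length $y$. Let $a$ be its intensity of own points and pads, and let $b/2$ be its intensity of stops. By construction $a+b=y$. The interval contains none of these points with probability $e^{-a-b/2}$. Suppose that this happens and that an item sits at the left end.

- If a stop sits at the right end, the item is directed to the right with probability $e^{-b/2}$.
- If an own point or a pad sits there, that probability is $e^{-b/2}/2$.

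A stop has half the density that it contributes to $a+b$. So the first step from an item has density exactly $\frac12e^{-y}$ in each direction, and the location it reaches has the slot distribution. The same calculation applies to a path through several pads, with an extra factor of at most $1-\kappa$ for each. Summing over intermediate pads replaces $e^{-y}$ by at most $e^{-\kappa y}$.

On a contained particle, the expected density of items is

$$\iota_z(t)=e^{-zt}\big(1+\kappa(t)/2\big)\mathbf 1_{t\le t_z}.$$

A given directed pair at separation $y$, starting at a dense point, is therefore used with expected density at most

$$\tfrac12e^{-y}\Big[\iota_z(t)+\big(1/\kappa(t)-1\big)\sup_{z'}\iota_{z'}(t)\Big].$$

No step starts at a spread point. The factor $\frac12$ cancels the doubling of the walk.

*Total.* Each pair in (2) is paid $\lambda$ times. For each of its dense points it is paid at most $g(z)+g_0$ further times, where

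$$g(z)=\frac\lambda2e^{-\lambda z}\pi(z)+\int_\lambda^\infty\iota_z(t)\,dt,\qquad g_0=\int_\lambda^\infty\Big(\frac1{\kappa(t)}-1\Big)\sup_{z'}\iota_{z'}(t)\,dt.$$

The Appendix shows that $g(z)\le0.605$ and $g_0\le0.02$. So pairs with no dense point are paid $5/4$ times, and all others at most $5/4+2(0.625)=5/2$ times. ∎

Lemmas 3–5 complete the proof of Theorem 2. ∎

## 4. Arbitrary Metrics

**Theorem 3.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm for the PTSP with symmetric metric distances and independent presences whose tour has expected length at most $(5/2+\varepsilon)\,\mathrm{OPT}$.*

We prove the ratio $5/2+O(\varepsilon)$. Until Section 4.5 we assume that there is a black node.

### 4.1. Truncated Distances

A *cut* divides a route into two consecutive parts. The two new ends are chosen among the old ends and the nodes whose mass the route carries.

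**Lemma 6.** *There is a constant $P=P(\varepsilon)$ with the following property. Let $\sigma>0$, and let some routes have cost $c$ in the metric $\min(d,P\sigma)$. We can randomly cut them and remove some mass so that their expected cost in $d$ is at most $(1+\varepsilon)c$, and*

$$\sigma\,E[\text{number of cuts}+\text{removed mass}]\le\varepsilon c.$$

**Proof.** Choose $r\in[\sigma,\sqrt P\sigma]$ with $\ln r$ uniform. Let $n(r)$ be the expected number of steps longer than $r$ on a day. Then $E[r\,n(r)]\le2c/\ln P$.

Draw one day's points, and call them and the ends *anchors*. Cut just before each anchor that is farther than $r$ from the preceding anchor, using these two anchors as the new ends. Remove all mass that is farther than $r$ from its preceding anchor. By (F3), the cuts and the removed mass have expected total at most $2n(r)$.

To bound the cost, move the removed mass to its preceding anchor instead of deleting it. A step that passes over $j$ anchors then has length at most $(j+2)r$. Steps at a moved point or a new end pass over $O(1)$ anchors on average, so they cost $O(r\,n(r))$ in total.

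Every other step is an original step. It is unaffected by truncation unless it passes over at least $J=\lfloor\sqrt P\rfloor-2$ anchors. Bound such a step by the path through those anchors, whose hops have length at most $2r$ and are not truncated. By (F2), the walk through all anchors and points has expected truncated length at most $3c$. Given this walk, each interior point is an anchor independently with probability $1/2$. So each hop belongs to such a step with probability at most $(J+1)2^{-J}$. Taking $P$ large proves the lemma. ∎

### 4.2. Stages and Pieces

Let $B$ consist of the black nodes and a Poisson sample of intensity $\varepsilon w$, with coincident points identified. The *port* of $v$ is a nearest point of $B$, at distance $\rho(v)$.

By (F2), inserting the sample into an optimal tour gives a closed walk through $B$ that carries $w$ and has expected cost at most $(1+2\varepsilon)\mathrm{OPT}$. Call it the *reference walk*. The optimal tour restricted to $B$ has expected length at most OPT. Together with (F3), this gives

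$$E\Lambda\le2\,\mathrm{OPT}/\varepsilon,\qquad\text{where }\Lambda=\mathrm{MST}(B)+\sum_vw(v)\rho(v).\tag{6}$$

Fix a minimum spanning tree of $B$, and call its edges *tree edges*.

Let $\Delta$ be a large constant. Put $G=\Delta^{\varepsilon^2}$ and $s_i=\Delta^{i+\theta}$ for integers $i$, with $\theta$ uniform in $[0,1]$. The intervals $(s_i,Gs_i]$ are *gaps*. A fixed positive number lies in a gap with probability $\varepsilon^2$.

Serve by spokes the white nodes whose $\rho$ is zero or lies in a gap, and delete their mass from the reference walk. Buy two copies of each tree edge whose length lies in a gap. By (6), this costs $O(\varepsilon)\mathrm{OPT}$ in expectation.

A remaining white node has *level* $i$ if $Gs_{i-1}<\rho(v)\le s_i$. Points of $B$ have level $-\infty$. An *$i$-class* is a component of $B$ under the tree edges of length at most $Gs_i$.

A *stage* consists of an $i$-class, the $(i-1)$-classes inside it, which we call its *subclasses*, and the level-$i$ nodes with ports in it. Only polynomially many stages have any mass or more than one subclass. Let $N$ be the number of subclasses, minus 1, plus the mass of the stage. Then

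$$\sum_{\text{stages}}s_{i-1}N\le\Lambda/G.\tag{7}$$

We now partition the subclasses of each stage. Let $\bar d$ be the shortest-path distance between subclasses when each is contracted to a point. The *weight* of a subclass is 1 plus the level-$i$ mass with ports in it. Put

$$W=\Delta^2,\qquad R=4Ps_i(1+\ln2W)/\varepsilon^2.$$

Choose $R'\in[R,Re^{P/\varepsilon^2}]$ with $\ln R'$ uniform. Note that $PR'=O_\varepsilon(\ln\Delta)s_i$, which is $o(\sqrt G)s_i$ as $\Delta\to\infty$.

A subclass is *fat* if its $\bar d$-ball of radius $R'$ has weight at least $W$, and *thin* otherwise. The fat subclasses form one *piece*, for which we set $\sigma=R'$.

For the thin subclasses, choose a radius uniformly in $[R/4,R/2]$ and a random order. Assign each thin subclass to the first thin subclass within that radius. The resulting groups are the thin pieces. They have weight less than $W$, and for them we set $\sigma=s_i$.

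For any two subclasses $Q,Q'$, with $\sigma$ taken from the piece of $Q$,

$$E\big[P\sigma\,\mathbf 1\{Q,Q'\text{ lie in different pieces}\}\big]\le2\varepsilon^2\,\bar d(Q,Q').\tag{8}$$

Indeed, the radius at which a ball reaches weight $W$ is a 1-Lipschitz function of its center. So the event that exactly one of the two is fat contributes at most $\varepsilon^2\bar d(Q,Q')$, even if $\sigma$ is replaced by $R'$. If both are thin, fewer than $2W$ centers can reach them. The $j$th nearest center separates them with probability at most $4\bar d(Q,Q')/(jR)$. Summing over $j$ gives the other half of (8).

Each piece is a local instance. Its classes are its subclasses, its mass is the level-$i$ mass with ports in them, and its metric is $\min(d,P\sigma)$.

### 4.3. The Cost of the Pieces

**Lemma 7.** *For $\Delta$ large, the optimal costs of all the pieces have expected sum at most $(1+O(\varepsilon))\mathrm{OPT}$.*

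**Proof.** Fix a piece at level $i$. In the reference walk, draw the points of all mass except the piece's own mass. Call a point *inside* if it has level less than $i$ and its port is in the piece.

Between consecutive inside points $y,y'$, form a route that carries the own mass lying between them. Call $y,y'$ *close* if $d(y,y')\le\sqrt Gs_{i-1}$. In that case their ports share a subclass, and we let the route start and end at the port of $y$. Otherwise we let it run between the two ports. These routes solve the local instance.

An empty route between close points costs nothing. Moving the ends to ports adds $O(\sqrt Gs_{i-1})$ per own point, for a total of $O(\Lambda/\sqrt G)$. It also lengthens a step between inside points that are not close by at most $2/\sqrt G$ times that step's length. If a step skips points of the reference walk, we charge its truncated length, at most $P\sigma$, to the first edge of the skipped stretch.

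Now fix an edge $uv$ of the day's reference walk. Let $j$ be least such that both points have level at most $j$ and $d(u,v)\le\sqrt Gs_j$.

- Levels above $j$ do not charge the edge.
- A level $i<j$ charges it at most once, and only if $u$ has level at most $i$. Then $d(u,v)>\sqrt Gs_i$, either directly or because $\rho(v)-\rho(u)>(G-1)s_i$. These charges sum to $o(1)d(u,v)$ as $\Delta\to\infty$.
- At level $j$ both ports lie in one stage. If they share a piece, the charge is $d(u,v)$ plus the errors above. The expected charge when they do not is at most $2\varepsilon^2\big(d(u,v)+\rho(u)+\rho(v)\big)$, by (8).

Summing over the edges and using (6) proves the lemma. ∎

Solve each piece by Theorem 2, after rescaling, with $\eta=\Delta^{-2}$ and $W=\Delta^2$. The additive errors in a stage total at most $s_{i-1}N$, which is harmless by (7). Delete surplus mass and order the routes of each piece along an Euler circuit.

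Apply Lemma 6. Serve the removed mass by spokes, and move the new ends to their ports. Since $\rho\le s_i\le\sigma$ within the piece, all of this loses a factor $1+O(\varepsilon)$.

Finally, suppose that a route has both ends $a,b$ in one subclass and has mass $m\le\ln2$. Make it end at $a$ instead of $b$. Its cost changes by at most $(1-2e^{-m})d(a,b)\le0$.

Let $c_{\rm fat}$ and $c_{\rm thin}$ be the total costs of the resulting routes in the two kinds of pieces. Thin pieces fall in the bounded case of Theorem 2. So Lemma 7 gives

$$E[c_{\rm fat}+2c_{\rm thin}]\le\big(\tfrac52+O(\varepsilon)\big)\mathrm{OPT}.\tag{9}$$

### 4.4. Joining the Pieces

Call a cost *small* if its expected sum over all stages is $O(\varepsilon)\mathrm{OPT}$. By (6), (8) and Lemma 6, the following are small:

- $\sigma$ times the number of cuts in each piece;
- $s_i$ times the number of tree edges between different pieces of a stage, and hence $s_i$ times one less than the number of pieces;
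- $R'$ times the number of tree edges between a thin and a fat subclass.

*Connectivity.* The routes of a stage leave its subclasses in at most as many components as there are pieces and cuts together. After the gap edges, we join the remaining components by doubled tree edges of length at most $s_i$. This cost is small. By induction on $i$, all of $B$ is now connected.

*Parity.* For the analysis we build an edge set $\Phi$, level by level. Let $d_\Phi$ be the shortest-path distance when the edges of $\Phi$ are free. We maintain the invariant that every $i$-class has $d_\Phi$-diameter at most $\sqrt Gs_i$.

In a stage, choose a representative in each subclass. Distinct subclasses are more than $Gs_{i-1}$ apart. By the invariant, the $d_\Phi$-distance between two representatives is therefore at most $1+2/\sqrt G$ times the $\bar d$-distance between their subclasses.

Choose a maximal set of fat subclasses, called *centers*, that are more than $2R'$ apart in $\bar d$. Their balls of radius $R'$ are disjoint, so there are at most $2N/W$ centers. By (7), $R'$ times their number is small. Identify each fat subclass with a center within distance $2R'$.

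Build a spanning tree on the centers and the thin subclasses. Use the routes of thin pieces first, and then tree edges. The number of tree edges used is less than the total number of pieces, cuts and centers. Each is a gap edge or has length at most $s_i$. A tree edge with a fat end grows by at most $4R'$ under the identification, and the number used with two fat ends is at most the number of centers.

The spanning tree thus has $\bar d$-length at most the cost of the thin routes, plus a small amount. Add to $\Phi$ shortest $d_\Phi$-paths between the corresponding representatives. Thin representatives are now at mutual distance 0, and all representatives are within $8R'$ of each other. This restores the invariant. In total, $\Phi$ has length at most $(1+2/\sqrt G)c_{\rm thin}$ plus a small amount.

Now pair each end of every route that is not closed with its representative, at $d_\Phi$-cost at most $\sqrt Gs_{i-1}$. Such a route has mass above $\ln2$ or cost above $Gs_{i-1}$, so the total is small. The remaining odd representatives come from cuts. Pair the two sides of each cut, at $d_\Phi$-cost 0 in a thin piece and at most $8\sigma$ in a fat piece. This is also small.

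The symmetric difference of all these paths corrects every parity and uses each edge of $\Phi$ at most once. Hence a minimum-cost matching on the odd vertices costs at most $c_{\rm thin}$ plus a small amount. The algorithm adds this matching and applies Lemma 1. By (9), Theorem 3 holds when there is a black node.

### 4.5. Instances Without a Black Node

Let $m=w(V)$. If $m\ge1/\varepsilon$, choose a node with probability proportional to $w$ and make it black. By (F2), this raises the expected optimum by at most $2\,\mathrm{OPT}/m$, and the preceding case applies.

Otherwise choose $o\in V$ to minimize $r=\sum_vw(v)d(v,o)/m$. The days with two Poisson points give $\mathrm{OPT}\ge e^{-m}m^2r$. Under any tour, a day with $j$ points costs at most $2jr$ on average. If $m\le\varepsilon$, every tour is therefore within a factor $1+O(\varepsilon)$ of the optimum.

For $\varepsilon<m<1/\varepsilon$, an additive error $O_\varepsilon(\gamma r)$ suffices, with $\gamma$ small. By averaging, there is an $r'\in[r/\gamma,e^{1/\gamma}r/\gamma]$ such that the mass $m'$ farther than $r'$ from $o$ satisfies $r'm'\le\gamma mr$.

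Days with two or more far points contribute $O_\varepsilon(\gamma r)$. Days with one far point contribute the same amount under every tour, up to $O_\varepsilon(\gamma r)$. So it suffices to order the near nodes, which have bounded mass and diameter at most $2r'$.

For this, use the bounded case of Section 3.2 with one cyclic sequence of slots of total length $\ell$. Replace the kernel in (2) by $e^{-(t-s)}+e^{-(\ell-t+s)}$ on $0\le s<t\le\ell$. The argument with $A=V$ applies to any bounded kernel, and the coupling of Lemma 1 gives the order. This completes the proof of Theorem 3. ∎

## 5. Conclusion

For independent customers in a metric space, the best a priori tour can be approximated within $5/2+\varepsilon$, although it may cost more than 2.56 times as much as reoptimization. The algorithm also passes the known limits of master route solutions.

We have not shown that either constant is optimal. The adaptivity gap lies between 2.56 and 3. In the algorithm, the linear program loses only a factor 2, and the rest of the loss comes from the rounding in Section 3.3. The running time is polynomial for fixed $\varepsilon$ but far from practical. Our proofs do not cover Jaillet's general node-invariant laws.

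## Appendix

### The Numerical Bounds in Lemma 5

For $z>0$, the definition (5) gives

$$z\int_\lambda^\infty\iota_z(t)\,dt=\Big(e^{-\lambda z}\big(1+\pi(z)/2\big)-\lambda(1-z)\Big)^+.$$

If the right side vanishes, then $g(z)=\frac58e^{-\lambda z}\pi(z)$. This is at most $0.605$, because $\pi(z)\le0.15$ for $z\le0.03$ and $e^{-\lambda z}\le0.964$ for $z\ge0.03$.

Otherwise, $g(z)\le0.605$ is equivalent to $H(z)\le0$, where

$$H(z)=\frac{3+\lambda z}2e^{-\lambda z}-\frac{1+\lambda z}{2(1+2z)}e^{-(\lambda+3)z}-\lambda(1-z)-0.605z.$$

The first term is convex. The subtracted exponential term is at most $1/2$. Its logarithm has first derivative at most 5 in absolute value and second derivative at most 3. Hence $H''\ge-14$.

Direct evaluation gives $H\le-0.0015$ at every multiple of $0.02$ in $[0,1]$. Some of the values are:

| $z$ | 0 | 0.2 | 0.4 | 0.5 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|
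| $H(z)$ | −0.2500 | −0.0463 | −0.0067 | −0.0059 | −0.0083 | −0.0111 | −0.0015 |

Between grid points, $H$ exceeds the linear interpolation by at most $14(0.02)^2/8=0.0007$. So $g\le0.605$.

Next suppose that $t_z>\lambda+3$. Then $\frac32\int_\lambda^{\lambda+3}e^{-zt}\,dt\le g(z)\le0.605$, which forces $z\ge0.8$. Equality holds in (5), so $1-z\le1.2e^{-4.25z}$. Applying this bound three times gives $z\ge0.959$, then $z\ge0.979$, and then $z\ge0.98$. Since $\kappa=1$ up to time $\lambda+3$,

$$g_0\le\int_{4.25}^\infty\Big(\frac1{\kappa(t)}-\frac12-\frac{\kappa(t)}2\Big)e^{-0.98t}\,dt=e^{-4.165}\Big(\frac1{0.48}-\frac1{1.96}-\frac1{2.96}\Big)<0.02.$$
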